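\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\U}{\mathcal U}
\newcommand{\I}{\mathbb I}
\newcommand{\dto}{\overset{d}{\longrightarrow}}

\begin{document}

\title{Sharp moment and bandwidth limits for martingale difference divergence tests under independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Rolla (2023) states that a kernel-weighted sum of sample martingale difference divergences is asymptotically normal for i.i.d.\ data with finite variance and any bandwidth $p\asymp n^{\lambda}$, $0<\lambda<1$. We show that this is false as stated and find the correct range. For the Bartlett and Parzen kernels, a finite moment of order $q\in[2,4)$ guarantees the normal limit if and only if $\lambda\le 2q/(q+4)$. For $\lambda>2/3$, an explicit finite-variance law gives the test with normal critical values an asymptotic size of one. We then construct a recentered statistic that is asymptotically standard normal for nondegenerate i.i.d.\ data with only a finite mean, for every bandwidth with $p\to\infty$ and $p/n\to0$. When the bandwidth is also nondecreasing, we give a necessary and sufficient condition on the law for this limit. No lower moment suffices: for Cauchy data and $p\asymp n^\lambda$ the limit is $N(0,\lambda/2)$. The proof rests on a permutation central limit theorem that places no restriction on the tails of the response.
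\end{abstract}

\noindent\textit{Keywords}: Conditional mean independence, Generalized spectrum, Heavy tails, Permutation statistics.

\section{Introduction}

A stationary series $\{X_t\}$ satisfies the martingale difference hypothesis (MDH) when its past does not help to predict its mean. Most nonlinear tests examine the pairwise consequences
\begin{equation}\label{eq:null}
E(X_t\mid X_{t-j})=E(X_t)\quad\text{a.s.},\qquad j\ge1 .
\end{equation}
\citet{rolla} measures departures from (\ref{eq:null}) by the martingale difference divergence (MDD) of \citet{shaozhang} and sums over lags with a kernel of bandwidth $p$. Theorem 2 of that paper asserts a standard normal limit for i.i.d.\ data with finite variance and any $p\asymp n^\lambda$, $\lambda\in(0,1)$. Since (\ref{eq:null}) itself involves only a first moment, we ask how far the moment and bandwidth conditions can be taken.

\subsection*{Moment conditions in tests of serial dependence}

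The normal limit of \citet{hong96} for sums of squared autocorrelations assumes four moments. \citet{hong99} extended the construction to generalized spectra, and \citet{honglee} made its conditional mean version robust to heteroscedasticity. \citet{fp} state a normal limit for the analogous sum of distance covariances. The proof of Theorem 2 in \citet{rolla} is a reference to \citet{hong99} and \citet{fp}. However, distance covariance uses two centered distance matrices, whose entries are square integrable as soon as the mean exists \citep{srb}. MDD replaces one of them by the products $X_tX_s$, which have much heavier tails.

Other tests fix the number of lags or give the lags summable weights, and their limits are not pivotal \citep{ev,wzs}. \citet{dmmw} study distance correlation at fixed lags, including heavy-tailed cases. Our construction is closest to those of \citet{jgs} and \citet{lxz}, who apply the $\U$-centering of \citet{sr} to lagged pairs. With the distance kernel, both assume four moments under the i.i.d.\ null and obtain non-normal limits. The $\U$-centered MDD is due to \citet{psy}, and \citet{zys} obtain a normal limit by summing it over many covariates. We know of no normal limit for an MDD portmanteau statistic that allows infinite variance.

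\subsection*{The limits of the normal approximation}

Theorem \ref{th:front} shows that the theorem of \citet{rolla} is false as stated and gives the trade-off between moments and bandwidth. The failure comes from the centering of the statistic. For a recentered statistic, Theorem \ref{th:main} gives a necessary and sufficient condition for the normal limit at any nondecreasing bandwidth with $p\to\infty$ and $p/n\to0$. Every nondegenerate law with a finite mean satisfies it. Theorem \ref{th:cauchy} finds the different limit that arises for Cauchy data.

As in Rolla's theorem, the null distribution is always taken under i.i.d.\ sampling. We make no claim about heteroscedastic martingale differences or bootstrap critical values. Section \ref{sec:stat} defines the statistics, Section \ref{sec:res} states the results, and Section \ref{sec:ex} gives examples. All proofs are in the Technical Appendix.

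\section{Generalized Spectral Statistics and their Centering}\label{sec:stat}

For a kernel $k$ and a bandwidth $p=p_n$, write
\[
w_j=k^2(j/p),\qquad n_j=n-j,\qquad W_1=\sum_{j=1}^{n-1}w_j,\qquad W_2=\sum_{j=1}^{n-1}w_j^2 .
\]
Let $\widehat\sigma_j(v)$ be the sample covariance, with divisor $n_j$, of the pairs $(X_t,e^{ivX_{t-j}})$, $j<t\le n$. The squared sample MDD at lag $j$ is $\widehat{MDD}{}^2(j)=\int|\widehat\sigma_j(v)|^2(\pi v^2)^{-1}dv$.\footnote{This is the definition used in the appendix of \citet{rolla}. The matrix formula in its main text interchanges $X_t$ and $X_{t-j}$. By time reversal, the two versions of $M_n$ have the same law for i.i.d.\ data.} The standardized statistic of \citet{rolla} is
\begin{equation}
M_n=\frac{\sum_{j=1}^{n-1}n_jw_j\widehat{MDD}{}^2(j)-W_1\widehat R\,\widehat\mu}{\big\{2\widehat R^2\,\widehat V^2(0)\sum_{j=1}^{n-2}w_j^2\big\}^{1/2}} .
\end{equation}
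Here $\widehat R=n^{-1}\sum_t(X_t-\bar X)^2$, $\widehat\mu=n^{-2}\sum_{t,s}|X_t-X_s|$, and $\widehat V^2(0)$ is the squared sample distance variance.

\subsection*{A recentered statistic}

Unless stated otherwise, matrices are symmetric and $n\times n$, with the diagonal set to zero, and $\|\cdot\|$ is the Frobenius norm. A matrix is \emph{centered} if its row sums vanish. If $y$ has row sums $r_t$, its $\U$-centered version \citep{sr} is
\begin{equation}\label{eq:U}
(\U y)_{ts}=y_{ts}-g_t-g_s\quad(t\ne s),\qquad g_t=\frac{r_t}{n-2}-\frac{\sum_s r_s}{2(n-1)(n-2)} .
\end{equation}
The map $\U$ is the orthogonal projection onto the centered matrices, and it annihilates every matrix of the form $(g_t+g_s)$. Define
\begin{equation}
S(a,b)=\sum_{j=1}^{n-1}w_j\sum_{\substack{j<t,s\le n\\ |t-s|\notin\{0,j\}}}a_{ts}\,b_{t-j,s-j},\qquad
Z(a,b)=\frac{n\,S(a,b)}{\sqrt{2W_2}\,\|a\|\,\|b\|},
\end{equation}
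with $Z=0$ if $a=0$ or $b=0$. Our statistic is
\begin{equation}\label{eq:Z}
Z_n=Z(a,b),\qquad a=\U(X_tX_s),\qquad b=\U(-|X_t-X_s|).
\end{equation}
The matrices are centered once, on the whole sample, and only terms with four distinct time indices are kept.

\section{Testing with Few Moments}\label{sec:res}

We use three assumptions. The second is the kernel condition of \citet{rolla}.
\begin{enumerate}
\item The $X_t$ are independent copies of a nondegenerate real random variable $X$.
\item The kernel $k:\mathbb R\to[-1,1]$ is symmetric and $k(0)=1$. It is continuous at zero and outside a finite set, and $|k(z)|\le C|z|^{-\nu}$ for some $\nu>1/2$.
\item $p\to\infty$ and $p/n\to0$.
\end{enumerate}

\subsection*{The range of validity of the original statistic}

For $2\le q<4$ put
\[
\lambda^*(q,\nu)=\min\Big\{\frac{2q}{q+4},\ \frac{4\nu-4/q}{4\nu-1}\Big\}.
\]
Let $F_q$ be the symmetric law with $P(X^2>x)=(e/x)^{q/2}(\log x)^{-2}$ for $x\ge e$. It satisfies $E|X|^q<\infty$.

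\begin{theorem}\label{th:front}
Let Assumptions 1 and 2 hold, let $p=c_0n^\lambda$ with $c_0>0$ and $\lambda\in(0,1)$, and let $2\le q<4$.
\begin{enumerate}
\item[(a)] If $E|X|^q<\infty$ and $\lambda<\lambda^*(q,\nu)$, then $M_n\dto N(0,1)$. The same holds at $\lambda=\lambda^*(q,\nu)$ if $\nu\neq1/2+1/q$, and for every $\lambda$ if $EX^4<\infty$.
\item[(b)] Let $X\sim F_q$. If $\lambda>2q/(q+4)$, then $|M_n|\to\infty$ in probability. For $k(z)=(1+|z|)^{-\nu}$ this happens whenever $\lambda>\lambda^*(q,\nu)$.
\item[(c)] If $X\sim F_2$, $k$ has compact support and $\lambda>2/3$, then $M_n\to+\infty$ in probability.
\end{enumerate}
\end{theorem}

The cause is an edge effect. The first $j$ observations are not responses at lag $j$, but they do enter $\widehat R$. The largest of the first $p$ squares is roughly $p^{2/q}$. It shifts about $p$ summands by $p^{2/q}/n$ each, and this competes with the standard deviation $\sqrt p$.

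\subsection*{A necessary and sufficient condition for the recentered statistic}

Let $Q(u)=\inf\{x\ge0:P(|X|>x)\le u\}$ and
\begin{equation}
H(y)=\int_{1/y}^1u\,Q(u)^2\,du,\qquad y\ge1 .
\end{equation}
Note that $2H(\infty)=E\min(|X_1|,|X_2|)^2\le(E|X|)^2$.

\begin{theorem}\label{th:main}
Let Assumptions 1--3 hold. If
\begin{equation}\label{eq:crit}
H(\sqrt{p_n})/H(n)\longrightarrow1,
\end{equation}
then $Z_n\dto N(0,1)$. If $p_n$ is nondecreasing, (\ref{eq:crit}) is also necessary. In particular, the limit holds for all bandwidths satisfying Assumption 3 if and only if $E\min(|X_1|,|X_2|)^2<\infty$, and $E|X|<\infty$ is enough for this.
\end{theorem}

The Cauchy law has all moments of order below one. For it the limit is still normal, but the variance depends on the bandwidth.

\begin{theorem}\label{th:cauchy}
Let Assumptions 1 and 2 hold with $X$ standard Cauchy, and let $p=c_0n^\lambda$ with $c_0>0$ and $\lambda\in(0,1)$. Then $Z_n\dto N(0,\lambda/2)$.
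\end{theorem}

With infinite variance, a few observations can dominate $a$, so there may be no averaging over time at any single lag. Normality then has to come from averaging over lags. The next result shows that it does, whatever $a$ is. For a permutation $\pi$, write $a^\pi_{ts}=a_{\pi(t)\pi(s)}$.

\begin{proposition}\label{pr:perm}
Let Assumptions 2 and 3 hold and let $\pi$ be a uniform random permutation of $\{1,\dots,n\}$. Let $a=a_n$ and $b=b_n$ be nonzero deterministic centered matrices with $\max|b_{ts}|=o(\sqrt p\,\|b\|/n)$. Then $Z(a^\pi,b^\pi)\dto N(0,1)$.
\end{proposition}

Related permutation limit theorems treat linear statistics \citep{hajek}, doubly indexed statistics \citep{zhao} and serial rank statistics \citep{turova}. Our proof uses the classical method of moments, organized by graphs. The feature we need is the absence of any condition on $a$.

Finally, the test that rejects for large $Z_n$ is consistent without mixing conditions, also against alternatives with infinite variance.

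\begin{proposition}\label{pr:power}
Let Assumptions 2 and 3 hold. Let $\{X_t\}$ be strictly stationary and ergodic with $E|X_t|^q<\infty$ for some $q\in(3/2,2]$, and let $p=o(n^{4-6/q})$. If (\ref{eq:null}) fails at some lag, then almost surely $\liminf\sqrt p\,n^{2/q-2}Z_n>0$, and hence $Z_n\to+\infty$.
\end{proposition}

For $q=2$ this gives the rate $n/\sqrt p$ stated for $M_n$ in Theorem 3 of \citet{rolla}.

\section{Examples}\label{sec:ex}

The Bartlett and Parzen kernels satisfy Assumption 2 for every $\nu$. For them, $q\in[2,4)$ moments guarantee normality of $M_n$ exactly when $\lambda\le2q/(q+4)$. The threshold is $2/3$ for two moments and $6/7$ for three. The values $\lambda\le3/5$ simulated by \citet{rolla} lie inside this range. On the other hand, $\lambda^*(2,\nu)\to0$ as $\nu\downarrow1/2$. So no $\lambda\in(0,1)$ is valid for all the kernels and laws admitted in that paper.

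For $Z_n$, consider nondecreasing bandwidths satisfying Assumption 3. With Student's $t$ data on more than one degree of freedom, all of them give the $N(0,1)$ limit. With at most one degree of freedom, none does. The transition can be seen in the tails $P(|X|>x)\sim x^{-1}(\log x)^{-\alpha}$:
\begin{itemize}
\item If $\alpha>1/2$, then $H$ is bounded and every bandwidth works, although the mean does not exist for $\alpha\le1$.
\item If $\alpha=1/2$, then $H(y)\sim\log\log y$, and a bandwidth works exactly when $\log\log p\sim\log\log n$.
\item If $\alpha<1/2$, then $H(y)\sim(\log y)^{1-2\alpha}/(1-2\alpha)$ and no bandwidth works.
\end{itemize}

\section*{Conclusions}

Under i.i.d.\ sampling, the original MDD statistic needs four moments to guarantee a normal limit at every polynomial bandwidth. After recentering, one moment is enough and no lower moment is. Our argument for $Z_n$ uses the exchangeability of the sample. It leaves open whether a comparable result holds for heteroscedastic martingale differences with infinite variance.

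\section*{Technical Appendix}

Assumptions 2 and 3 are in force, $n$ is large, and $c,C$ are positive constants that may change from line to line. Assumption 2 gives, for $L\ge1$,
\begin{equation}\label{eq:w}
w_j\le C\min\{1,(p/j)^{2\nu}\}\le Cp/j,\qquad W_1\asymp W_2\asymp p,\qquad\sum_{j>Lp}w_j\le CpL^{1-2\nu}.
\end{equation}
From (\ref{eq:U}),
\begin{equation}\label{eq:add}
\|y-\U y\|^2=2\sum_tr_tg_t\le\frac2{n-2}\sum_tr_t^2 .
\end{equation}
For four distinct indices, the \emph{double difference} $y_{ts}-y_{ts'}-y_{t's}+y_{t's'}$ is unchanged by $\U$. Put
\[
\kappa(x,y)=|x|+|y|-|x-y|=2\min(|x|,|y|)\,\I(xy>0).
\]
We also write $\kappa$ for the matrix $(\kappa(X_t,X_s))$, so that $b=\U\kappa$ in (\ref{eq:Z}). Let $\mathcal H$ be the space $L^2(dv/(\pi v^2))$ with its real inner product. Since $\int(1-\cos vx)(\pi v^2)^{-1}dv=|x|$, we have $\langle e^{ivx}-1,e^{ivy}-1\rangle_{\mathcal H}=\kappa(x,y)$.

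Let $f(t,s,u,v)=w_{t-u}$ if $t-u=s-v\ge1$ and the four indices are distinct, and let $f=0$ otherwise. Then $S(a,b)=\sum f(t,s,u,v)a_{ts}b_{uv}$. A term of $S^m$ has $m$ \emph{factors}, each with two \emph{$a$-slots} $t,s$ and two \emph{$b$-slots} $u,v$. Its \emph{pattern} $G$ is the partition of the $4m$ slots according to equality of their values. We view $G$ as a loopless multigraph whose vertices are the blocks, with one $a$-edge and one $b$-edge for each factor. The four slots of a factor lie in different vertices. Then
\begin{equation}\label{eq:NT}
E\,S(a^\pi,b^\pi)^m=\sum_GN(G)T(G).
\end{equation}
Here $N(G)$ is the sum of $\prod f$, and $T(G)$ is the average of $\prod a\prod b$, over all injective maps from the vertices to $\{1,\dots,n\}$.

The quantity $T(G)$ is defined for any loopless multigraph with these two types of edge. A vertex is \emph{heavy} if its $a$-degree is at least two, and \emph{light} otherwise. A \emph{leaf} is a vertex of total degree one. Put
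\[
\gamma(x)=\tfrac12\min\{\deg_a(x),2\}+\tfrac12\I(x\text{ is a leaf}),\qquad\gamma(G)=\sum_x\gamma(x).
\]
A set $J$ of $b$-edges is \emph{admissible} if, after $J$ is deleted, every vertex that still meets a $b$-edge has degree at most two. A pattern is \emph{regular} if its factors split into pairs such that, in each pair, the vertices $(t',s',u',v')$ equal $(t,s,u,v)$ or $(s,t,v,u)$, and $u,v$ contain no slots of other factors.

\subsection*{Proofs}

\begin{lemma}\label{le:T}
Let $G$ be a loopless multigraph without isolated vertices. Let each $a$-edge carry a centered matrix of norm at most one, possibly depending on the edge. Let the $b$-edges carry a centered matrix with $\|b\|\le n$ and $\max|b_{uv}|\le\beta$, where $1\le\beta\le\sqrt n$. If $J$ is admissible, then
\[
|T(G)|\le C_G\,\beta^{|J|}n^{-\gamma(G)}.
\]
\end{lemma}

\begin{proof}
Suppose first that $G$ has no leaf. Bound the edges of $J$ by $\beta$ and delete them. Each light vertex now has some degree $d\le2$, and we attach to it $2-d$ copies of the all-ones vector. Every summation variable then occurs in at least two arrays. Summing one variable at a time with the Cauchy--Schwarz inequality bounds the sum of absolute values by the product of the $\ell^2$ norms of the arrays. The remaining $b$-edges join light vertices, so this product is at most $\prod_{x\text{ light}}n^{1-\deg_a(x)/2}$. Dividing by the number of injective maps gives the claim.

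In general, use induction on the number $M$ of vertices. Let $x$ be a leaf with neighbor $y$. Summing over the value of $x$ and using the zero row sums gives
\[
T(G)=-\frac1{n-M+1}\sum_{z\ne x,y}T(G_z),
\]
where $G_z$ is obtained by merging $x$ with $z$. There are three cases.
\begin{itemize}
\item If $z$ is a leaf, or if $z$ is heavy and the edge at $x$ is an $a$-edge, then $\gamma(G_z)+1=\gamma(G)$ and $J$ is admissible for $G_z$.
\item If $z$ is not a leaf and the edge at $x$ is a $b$-edge, then $\gamma(G_z)+1=\gamma(G)+\frac12$. Adding that edge to $J$ gives an admissible set.
\item If $z$ is light and not a leaf, and the edge at $x$ is an $a$-edge, then $\gamma(G_z)+1=\gamma(G)+\frac12$. Adding at most one $b$-edge at $z$ to $J$ gives an admissible set.
\end{itemize}
In the last two cases the induction hypothesis yields an extra factor of at most $\beta/\sqrt n\le1$.
\end{proof}

\begin{lemma}\label{le:N}
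Let $G$ be a pattern with $m$ factors that is not regular. There is an admissible $J$ such that $\beta^{|J|}N(G)n^{-\gamma(G)}=o(p^{m/2})$ whenever $1\le\beta=o(\sqrt p)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a bound for each ordering.} For $A\subseteq\{t,s,u,v\}$, let $\Phi(A)$ be the sum of $f$ over the coordinates in $A$, maximized over the other coordinates. It is at most $1$ if $|A|\le1$, at most $n$ for $\{t,u\}$ and $\{s,v\}$, and at most $W_1$ for the other pairs. It is at most $nW_1$ if $|A|=3$ and $n^2W_1$ if $|A|=4$. Since $W_1\le n$,
\[
\Phi(A)\le n^{|A\cap\{t,s\}|}\Psi(A),\qquad
\Psi(A)=\begin{cases}W_1,&\{u,v\}\subseteq A,\\ 1/n,&\emptyset\ne A\subseteq\{t,s\},\\ 1,&\text{otherwise.}\end{cases}
\]

Order the factors in any way. Let $A_i$ be the set of slots of factor $i$ that come first at a light vertex, and $B_i$ the set of those that come last at a light vertex. Thus $A_i\cap B_i$ consists of the leaves of factor $i$. Let $\eta$ be the number of heavy vertices, and let $\ell$ be the number of $a$-slots at light vertices that are neither first nor last. Then
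\[
\gamma(G)=\eta+\frac\ell2+\frac12\sum_i\big(|A_i\cap\{t,s\}|+|B_i\cap\{t,s\}|+|A_i\cap B_i\cap\{u,v\}|\big).
\]
Fix the values of the heavy vertices, which can be done in at most $n^\eta$ ways. Summing out the light vertices from the last factor backwards gives the bound $\prod\Phi(A_i)$. The opposite order gives $\prod\Phi(B_i)$. Taking the geometric mean,
\begin{equation}\label{eq:gm}
N(G)n^{-\gamma(G)}\le n^{-\ell/2}\prod_i\Big\{\Psi(A_i)\Psi(B_i)\,n^{-|A_i\cap B_i\cap\{u,v\}|}\Big\}^{1/2}.
\end{equation}

Call factor $i$ \emph{good} if one of $A_i,B_i$ contains $\{u,v\}$ and the other is empty, and \emph{bad} otherwise. The expression in braces equals $W_1$ for a good factor. For a bad factor it is at most one. This is clear if neither set contains $\{u,v\}$. If one does and the other is nonempty, the expression is at most $W_1/n$.

Suppose there are $d\ge1$ bad factors, and put their $b$-edges in $J$. Each remaining $b$-slot is first or last at a light vertex. Such a vertex now has degree at most two, unless it contains one of the $\ell$ intermediate $a$-slots. In that case deleting one more $b$-edge suffices. We obtain an admissible $J$ with $|J|\le d+\ell$, and (\ref{eq:gm}) gives
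\[
\beta^{|J|}N(G)n^{-\gamma(G)}\le Cp^{m/2}(\beta/\sqrt p)^{d+\ell}=o(p^{m/2}).
\]

\emph{Step 2: patterns with no bad factor in any ordering.} Such a pattern has no leaves, and all its $b$-slots are at light vertices. No light vertex has three or more slots, since one of its $b$-slots could be ordered between two others. No factor $i$ shares light vertices with two different factors, since placing it between them makes both $A_i$ and $B_i$ nonempty. Hence $J=\emptyset$ is admissible, and the factors split into pairs that share all their $r\in\{2,3,4\}$ light vertices.

Given the heavy values, the sum over the light vertices is bounded by a product over pairs. A pair contributes at most $W_1n^{r-2}$ to this product, and its light vertices contribute $r-2$ to $\gamma(G)$. So $N(G)n^{-\gamma(G)}\le W_1^{m/2}$, and it remains to gain a factor $o(1)$. Note that an $a$-slot at a light vertex is matched with a $b$-slot of the partner.

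If some pair has $r=4$, then $t+s>u+v=t'+s'>u'+v'=t+s$, so $N(G)=0$.

If some pair has $r=3$, the symmetry $f(t,s,u,v)=f(s,t,v,u)$ lets us take $t,t'$ heavy. We cannot have both $s=v'$ and $s'=v$, because $s>v$ and $s'>v'$. So, say, $s=u'$. The two lags then determine all three light values. The pair contributes at most $W_1^2$, a gain of $W_1/n$.

Finally, let all pairs have $r=2$. Then $\{u,v\}=\{u',v'\}$, so $t-s=\pm(t'-s')$ in each pair. If the vertex sets $\{t,s\}$ and $\{t',s'\}$ differ for some pair, this is a nontrivial linear relation among the heavy values, and we gain $C/n$. If they agree for all pairs, then either $G$ is regular or some pair forces $t-s=s-t$, in which case $N(G)=0$.
\end{proof}

\begin{lemma}\label{le:var}
Uniformly over centered matrices $a,b$:
\begin{enumerate}
\item[(i)] $E\,S(a^\pi,b^\pi)^2\le Cn^{-2}\|a\|^2\|b\|^2\sum_jw_j$, for arbitrary weights $w_j\in[0,1]$;
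\item[(ii)] $E\,Z(a^\pi,b^\pi)^2\le1+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\|a\|=1$ and $\|b\|=n$. If the two factors of $G$ share $r$ vertices, then $G$ has $8-r$ vertices and $\gamma(G)=6-r$. Apply Lemma \ref{le:T} with every edge regarded as an $a$-edge, carrying $a$ or $b/n$. Every vertex then has exponent one, so $|T(G)|\le Cn^{2-(8-r)}=Cn^{-\gamma(G)}$. Since $N(G)\le n^{2}n^{4-r}\sum_jw_j$, (i) follows. For (ii), the patterns that are not regular contribute $o(p)$ by Lemma \ref{le:N} with $\beta=1$. Each of the two regular patterns has $N(G)\le n^2W_2$ and $T(G)\le(1+o(1))n^{-2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:perm}]
Take $\|a\|=1$, $\|b\|=n$ and $\beta=\max|b_{ts}|$, so that $1\le\beta=o(\sqrt p)$. By Lemmas \ref{le:T} and \ref{le:N}, the patterns that are not regular contribute $o(p^{m/2})$ to (\ref{eq:NT}). This settles odd $m$. For $m=2l$ the regular patterns contribute
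\begin{equation}\label{eq:reg}
(2l-1)!!\;2^l\;E\sum\prod_{i=1}^lf(t_i,s_i,u_i,v_i)^2\,(a^\pi_{t_is_i})^2(b^\pi_{u_iv_i})^2 .
\end{equation}
In this sum the $u_i,v_i$ are distinct from one another and from all the $t_i,s_i$.

Given the values of $\pi$ at a bounded number of other points, $(b^\pi_{uv})^2$ has mean $1+O(\beta^2/n)=1+o(1)$. So the $b$-terms may be replaced by $1+o(1)$. Given all the $t_i,s_i$, the $i$th lag ranges over $j<\min(t_i,s_i)$ with a bounded number of exclusions. Hence the expectation in (\ref{eq:reg}) is $(1+o(1))EY^l+O(p^{l-1})$, where
\[
Y=\sum_{t\ne s}(a^\pi_{ts})^2\sum_{j<\min(t,s)}w_j^2 .
\]
We have $0\le Y\le W_2$. Also $EY\sim W_2$, by (\ref{eq:w}), $p=o(n)$ and $E(a^\pi_{ts})^2=1/(n(n-1))$. Thus $EY^l\sim W_2^l$, and every moment of $Z(a^\pi,b^\pi)$ converges to that of $N(0,1)$.
\end{proof}

For the next three proofs, enlarge the probability space so that $|X_t|=Q(V_t)$, where the pairs $(X_t,V_t)$ are i.i.d.\ and $V_t$ is uniform on $(0,1)$. Let $\mathcal G$ be generated by the unordered set of the first $n$ pairs. Given $\mathcal G$, their order is uniformly random, so Lemma \ref{le:var} and Proposition \ref{pr:perm} apply conditionally. By passing to subsequences, it is enough that the hypothesis of the proposition holds in probability. The matrices $a,b$ are now those of (\ref{eq:Z}), and $Q_n=Q(1/n)$.

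The next lemma shows that, under heavy tails, a sparse part of $b$ has a negligible effect on the numerator of $Z_n$, although it still counts in the denominator.

\begin{lemma}\label{le:inv}
Let Assumption 1 hold. Suppose that, along a sequence of values of $n$, $Q_n\to\infty$ and
\begin{equation}\label{eq:rec}
Q(u)\le CQ_n(nu)^{-2/3},\qquad1/n\le u<1 .
\end{equation}
Let $h_{ts}$ be a symmetric function, depending on $n$, of $(X_t,V_t)$ and $(X_s,V_s)$, with $P(h_{12}\ne0)=o(1/p)$. Fix $\delta>0$, and let $\mathcal E_\delta$ be the event that at least two of the $|X_t|$ are at least $\delta Q_n$. Then $Z(a,\U h)\I(\mathcal E_\delta)\to0$ in probability along the sequence.
\end{lemma}

\begin{proof}
We first approximate $a$ on $\mathcal E_\delta$ by a centered matrix with bounded support. Let $Y_1\ge Y_2$ be the two largest $|X_t|$. With probability tending to one, two other observations are at most $Q(1/2)$ in absolute value. The double differences of $a$ are $(X_t-X_{t'})(X_s-X_{s'})$, so then $\|a\|\ge cY_1Y_2\ge c\delta Y_1Q_n$.

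Let $I=\{t:V_t\le R/n\}$ with $R\ge1$. By (\ref{eq:rec}), $E\sum_{t\notin I}X_t^2\le CQ_n^2R^{-1/3}$. The case $R=1$ shows that $\sum_tX_t^2=O_P(Y_1^2)$ on $\mathcal E_\delta$. Let $y$ be the restriction of $(X_tX_s)$ to $I\times I$. Then, on $\mathcal E_\delta$ and uniformly in $R$,
\[
\|(X_tX_s)-y\|=O_P(R^{-1/6}\|a\|),\qquad\|y\|\le|I|Y_1Y_2\le C|I|\,\|a\| .
\]
Using the ranks of the $V_t$, choose disjoint sets $I_t$, $t\in I$, of size $L$ outside $I$. Let $\chi_t$ be the vector equal to $1$ at $t$, to $-1/L$ on $I_t$, and to zero elsewhere. The matrix $a^*=\sum_{t\ne s\in I}X_tX_s\chi_t\chi_s^\top$ has zero diagonal and is centered, and $\|a^*-y\|^2\le3\|y\|^2/L$. Since $\U$ is a projection, $\|a-a^*\|\le\|(X_tX_s)-a^*\|$.

Given $\varepsilon>0$, choose $R$ and then $L$ large. On $\mathcal E_\delta$, outside an event in $\mathcal G$ of probability at most $\varepsilon$, we then have $\|a-a^*\|\le\varepsilon\|a\|$, and $a^*$ is supported on a bounded number of indices. Replace $a$ by $a^*$ in $S(a,\U h)$ and drop the lags $j>L'p$, with $L'$ large. By Lemma \ref{le:var}(i) and (\ref{eq:w}), this changes $Z(a,\U h)$ by at most $C\varepsilon$ in conditional $L^2$.

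With probability tending to one, the indices in the support of $a^*$ exceed $L'p$ and are more than $L'p$ apart. No pair of them is then excluded at any remaining lag. Because $a^*$ is centered, the terms $g_u+g_v$ of $\U h$ cancel, and what is left is
\[
\sum_{j\le L'p}w_j\sum_{t,s}a^*_{ts}h_{t-j,s-j}.
\]
This sum involves $O(p)$ entries of $h$. Given $\mathcal G$ and the positions of the support, each is nonzero with probability at most $Cn^{-2}\#\{(u,v):h_{uv}\ne0\}=o_P(1/p)$. So the sum is zero with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{Sufficiency.} Since $H$ is nondecreasing and $\sqrt p\le n/3$, (\ref{eq:crit}) implies $H(2y)/H(y)\to1$. So $H$ is slowly varying, and we can choose $z\to\infty$ and $R\to\infty$ with $z=o(\sqrt p)$ and $H(z)\sim H(Rn)$. Put $\kappa'=\min\{\kappa,2Q(1/z)\}$ and $b'=\U\kappa'$. With probability tending to one, all $V_t$ exceed $1/(Rn)$. The expectation of $\|\kappa-\kappa'\|^2$ on that event is at most $8n^2\{H(Rn)-H(z)\}$. Also $Q(1/z)^2\le3z^2\{H(2z)-H(z)\}$. Hence
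\begin{equation}\label{eq:trunc}
\|b-b'\|^2=o_P(n^2H(z)),\qquad\max|b'_{ts}|^2\le CQ(1/z)^2\le Cz^2H(z).
\end{equation}

Next we bound $\|b'\|$ from below. Let $\Delta=\kappa'_{13}-\kappa'_{14}-\kappa'_{23}+\kappa'_{24}$. We have
\[
E(\kappa'_{13})^2=8\int_0^{Q(1/z)}x\{P(X>x)^2+P(X<-x)^2\}\,dx\ge4\int_0^{Q(1/z)}xP(|X|>x)^2dx\ge4H(z).
\]
When $V_2,V_4>1/2$ we have $\Delta\ge\kappa'_{13}-4Q(1/2)$, so $E\Delta^2\ge cH(z)-C$. Moreover, $|\Delta|$ converges almost surely to twice the length of the overlap of the intervals with endpoints $X_1,X_2$ and $X_3,X_4$. Since $X$ is nondegenerate, Fatou's lemma gives $\liminf E\Delta^2>0$. Together these bounds give $E\Delta^2\ge cH(z)$.

The average of the squared double differences of $\kappa'$ is a $U$-statistic of order four with mean $E\Delta^2$. Its variance is at most $4E\Delta^4/n\le Cz^2H(z)E\Delta^2/n=o((E\Delta^2)^2)$. The average is also at most $16\|b'\|^2/(n(n-1))$. Thus $\|b'\|^2\ge cn^2H(z)$ with probability tending to one.

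The double differences of $a$ show that $P(a\ne0)\to1$. By (\ref{eq:trunc}) and Proposition \ref{pr:perm}, $Z(a,b')\dto N(0,1)$. By (\ref{eq:trunc}) and Lemma \ref{le:var}, $Z_n-Z(a,b')\to0$ in probability.

\medskip
\emph{Necessity, Step 1: choice of sample sizes.} Suppose (\ref{eq:crit}) fails. Then there are $\delta>0$, a sequence of integers $N\to\infty$, and numbers $y\le N$ such that
\[
y^2/p_N\to\infty,\qquad H(N)\ge(1+\delta)H(y).
\]
Indeed, if $H$ is slowly varying, let $y/\sqrt{p_N}\to\infty$ slowly enough. If it is not, take $y\to\infty$ with $H(2y)\ge(1+\delta)H(y)$, and $N=\lceil2y\rceil$.

In particular $H$ is unbounded, and hence so is $l^{-2/3}Q(1/l)$. Let $n$ maximize this quantity over the integers $2\le l\le N$. Then $n\to\infty$ and $Q_n\to\infty$. Taking $l=\lceil1/u\rceil$ gives $Q(u)\le2Q_n(nu)^{-2/3}$ for $1/N\le u<1$. So (\ref{eq:rec}) holds, and $H(N)-H(n)\le6Q_n^2/n^2$. Put $z=\min(y,n)$. Since $p_n\le p_N$, we have $z^2/p_n\to\infty$. Also
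\begin{equation}\label{eq:mass}
H(n)-H(z)+\frac{Q_n^2}{2n^2}\ \ge\ \frac{H(N)-H(z)}{12}\ \ge\ \frac\delta{12}H(z).
\end{equation}
We work along these $n$, with $h_{ts}=\kappa_{ts}\I(V_t<1/z,\,V_s<1/z)$.

\emph{Step 2: $h$ carries a fixed share of the norm.} Let $D(u)=\#\{t:V_t<u\}$. Chebyshev's inequality at the points $16\cdot2^i/n$ shows that, with probability at least $1/2$, $D(u)\ge nu/4$ on $[16/n,1]$. Also $P(D(1/n)\ge4)\ge c$. Both events are decreasing in the independent variables $V_t$, so they are positively correlated \citep{harris}. Hence, with probability at least $c$,
\begin{equation}\label{eq:D}
D(u)\ge\max(4,nu/4)\qquad\text{for all }u\in[1/n,1].
\end{equation}
Among $i\ge4$ nonzero numbers, at least $i^2/4$ ordered pairs have the same sign. On the event (\ref{eq:D}), therefore,
\[
\|h\|^2\ge cn^2\int_0^{Q_n}x\min\{P(|X|>x),1/z\}^2dx=cn^2\int_0^{1/z}u\min\{Q(u),Q_n\}^2du .
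\]
The last integral is the left side of (\ref{eq:mass}), so $\|h\|^2\ge cn^2H(z)$. On the other hand, $E\|\kappa-h\|^2\le8n^2H(z)$ and $ED(1/z)=n/z$. By Markov's inequality there is an event $\mathcal E\in\mathcal G$ with $P(\mathcal E)\ge c$ on which (\ref{eq:D}) holds, $\|h\|\ge c\|\kappa\|$, and $D(1/z)\le n/\sqrt z$.

\emph{Step 3: loss of variance.} On $\mathcal E$, each row of $h$ has $o(n)$ nonzero entries, so (\ref{eq:add}) gives $\|h-\U h\|=o(\|h\|)$. Hence $\langle b,\U h\rangle=\langle\kappa,\U h\rangle=(1+o(1))\|h\|^2$. Since $\|b\|\le\|\kappa\|$,
\[
\|b-\U h\|^2\le\|b\|^2-(1-o(1))\|h\|^2\le(1-c)\|b\|^2 ,
\]
and in particular $\|\U h\|\le2\|b\|$. Let $\widetilde Z_n=Z(a,b-\U h)\|b-\U h\|/\|b\|$ on $\mathcal E$, and $\widetilde Z_n=Z_n$ elsewhere. We have $\mathcal E\subseteq\mathcal E_1$ and $P(h_{12}\neq0)\le z^{-2}=o(1/p)$. So Lemma \ref{le:inv} gives $Z_n-\widetilde Z_n\to0$ in probability. Lemma \ref{le:var}(ii), applied given $\mathcal G$, yields $\limsup E\widetilde Z_n^2<1$. By Fatou's lemma, $Z_n$ does not converge to $N(0,1)$.

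For the last assertion of the theorem, a bounded $H$ satisfies (\ref{eq:crit}) for every bandwidth. An unbounded $H$ violates it when $p_n$ increases slowly enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cauchy}]
Here $P(\kappa_{12}>x)\sim c_1x^{-2}$ with $c_1=8/\pi^2$. Let $\kappa^M=\kappa\,\I(\kappa\le M)$, where $\sqrt p\le M\le n\sqrt{\log n}$. Then
\[
E(\kappa_{12}^M)^2\sim2c_1\log M,\qquad E(\kappa_{12}^M)^4\le CM^2,\qquad E\{(\kappa_{12}^M)^2\mid X_1\}\le C\min(|X_1|,M).
\]
So the variance of $n^{-2}\|\kappa^M\|^2$ is at most $C(M/n+M^2/n^2)=O(\log n)$. Moreover, $E(\kappa_{12}\mid X_1)\le C\log(2+|X_1|)$ is square integrable. The row sums of $\kappa^M$ therefore have second moment $O(n^2)$, and (\ref{eq:add}) gives $\|\kappa^M-\U\kappa^M\|^2=O_P(n^2)$. It follows that
\[
\|\U\kappa^M\|^2=(2c_1+o_P(1))\,n^2\log M .
\]
For $M=n\sqrt{\log n}$ we have $P(\kappa=\kappa^M)\to1$, so $\|b\|^2=(2c_1+o_P(1))n^2\log n$.

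Now take $M=\sqrt p\,(\log n)^{1/4}$, $b'=\U\kappa^M$ and $h=\kappa-\kappa^M$. Then $\|b'\|^2/\|b\|^2\to\lambda/2$ in probability, and
\[
Z_n=\frac{\|b'\|}{\|b\|}Z(a,b')+\frac{\|b-b'\|}{\|b\|}Z(a,\U h).
\]
Since $\max|b'_{ts}|\le CM=o(\sqrt{p\log n})$, Proposition \ref{pr:perm} gives $Z(a,b')\dto N(0,1)$. The function $Q(u)=\cot(\pi u/2)$ satisfies (\ref{eq:rec}), $P(h_{12}\ne0)=o(1/p)$, and $\liminf_nP(\mathcal E_\delta)\to1$ as $\delta\to0$. By Lemma \ref{le:inv}, $Z(a,\U h)\to0$ in probability.
\end{proof}

We turn to $M_n$. Define $d_t=\sum_{j<t}w_j/n_j-W_1/n=\rho_t-\tau_t$, where
\[
\rho_t=\sum_{j<t}\frac{jw_j}{nn_j},\qquad\tau_t=\frac1n\sum_{j=t}^{n-1}w_j .
\]
We write $\|\cdot\|_r$ for the $\ell^r$ norm of a vector. Splitting the sums at $j=n/2$ and using (\ref{eq:w}),
\begin{equation}\label{eq:d}
\sum_j\frac{w_j}{n_j}\le\frac{Cp\log n}n,\qquad\|d\|_2\le\sum_j\frac{w_j}{\sqrt{n_j}}+\frac{W_1}{\sqrt n}\le\frac{Cp}{\sqrt n}=o(\sqrt p).
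\end{equation}

\begin{lemma}\label{le:exp}
Let Assumption 1 hold with $EX=0$ and $EX^2=\sigma^2<\infty$, and let $p=c_0n^\lambda$, $\lambda\in(0,1)$. There are a constant $c_2>0$ and variables $N_n\dto N(0,1)$ such that
\[
M_n=N_n+(c_2+o_P(1))L_n,\qquad L_n=W_2^{-1/2}\sum_td_t(X_t^2-\sigma^2).
\]
\end{lemma}

\begin{proof}
Let $\varphi_t=e^{ivX_t}-Ee^{ivX}\in\mathcal H$. Then $\langle\varphi_t,\varphi_s\rangle=K(X_t,X_s)$, where
\[
K(x,y)=\kappa(x,y)-E\kappa(x,X)-E\kappa(X,y)+E\kappa(X_1,X_2).
\]
We have $|K(x,y)|\le C(1+|y|)$ and $EK(X,X)=\mu:=E|X_1-X_2|$. Also $\widehat V^2(0)\to V^2:=EK(X_1,X_2)^2>0$ almost surely \citep{srb}. So the denominator of $M_n$ is $(1+o_P(1))\sigma^2V\sqrt{2W_2}$.

\emph{Sample means.} Write $\widehat\sigma_j=\widetilde\sigma_j-e_j$, where
\[
\widetilde\sigma_j=n_j^{-1}\sum_{t>j}X_t\varphi_{t-j},\qquad e_j=n_j^{-2}\sum_{t>j}X_t\sum_{s\le n_j}\varphi_s .
\]
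Doob's inequality on dyadic blocks gives $\max_jn_j^{-1}(\sum_{t>j}X_t)^2=O_P(\log n)$. Hence $\sum_jw_jn_j\|e_j\|^2=O_P(\log n)\sum_jw_j/n_j=o_P(1)$. Since $n_jE\|\widetilde\sigma_j\|^2=\sigma^2\mu$, the Cauchy--Schwarz inequality gives
\[
\sum_jn_jw_j\widehat{MDD}{}^2(j)=\sum_j\frac{w_j}{n_j}\sum_{t,s>j}X_tX_sK(X_{t-j},X_{s-j})+o_P(\sqrt p).
\]

\emph{Terms with $|t-s|=j$.} The variables $X_tX_{t-j}K(X_{t-j},X_{t-2j})$ have bounded second moments. They are orthogonal, since each has mean zero in its latest variable and also in its earliest. Their total contribution has variance at most $C\sum_jw_j^2/n_j\to0$.

\emph{Terms with four distinct indices.} Let $h_1,h_2$ be symmetric square integrable kernels with $Eh_i(x,X)=0$. Products $h_1(X_t,X_s)h_2(X_{t-j},X_{s-j})$ with different index sets are orthogonal, and at most 24 share an index set. So a linear combination of them has variance at most $24\,Eh_1^2\,Eh_2^2$ times the sum of the squared coefficients. We may therefore replace $1/n_j$ by $1/n$, at a cost in variance of $C\sum_jw_j^2j^2/n^2\le Cp^2/n=o(p)$. By the same bound and $L^2$ approximation of $xy$ and $K$, it suffices to prove a normal limit for bounded $h_1,h_2$.

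Put $a_{ts}=h_1(X_t,X_s)/n$ and $b_{ts}=h_2(X_t,X_s)$. Formula (\ref{eq:NT}) holds for $ES(a,b)^m$, with $T(G)$ now an expectation. This is zero if $G$ has a leaf, and otherwise $|T(G)|\le Cn^{-m}\le Cn^{-\gamma(G)}$. By Lemma \ref{le:N}, only regular patterns matter. In (\ref{eq:reg}) each squared $b$-term is now independent of the other terms and has mean $Eh_2^2$. The variable $Y/W_2$ is bounded and tends to $Eh_1^2$ in probability. Thus $S(a,b)/\sqrt{2W_2}\dto N(0,Eh_1^2Eh_2^2)$. The terms with four distinct indices, divided by $\sigma^2V\sqrt{2W_2}$, therefore converge to $N(0,1)$.

\emph{Terms with $t=s$.} Put $\xi_t=X_t^2-\sigma^2$ and $\zeta_t=K(X_t,X_t)-\mu$, so that $E|\xi_t|<\infty$ and $E\zeta_t^2<\infty$. We have $\widehat R=\sigma^2+\bar\xi-\bar X^2$ and $\widehat\mu=\mu+\bar\zeta-\|\bar\varphi\|^2$. Hence $\widehat R\widehat\mu=\sigma^2\mu+\mu\bar\xi+\sigma^2\bar\zeta+o_P(n^{-1/2})$. The diagonal terms minus $W_1\widehat R\widehat\mu$ therefore equal
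\[
\mu\sum_td_t\xi_t+\sigma^2\sum_td_{n+1-t}\zeta_t+\sum_t\xi_t\Gamma_t+o_P(\sqrt p),\qquad\Gamma_t=\sum_{j<t}\frac{w_j}{n_j}\zeta_{t-j}.
\]
The second sum is $o_P(\sqrt p)$ by (\ref{eq:d}). For the third, we have $\sum_tE\Gamma_t^2\le C\sum_jw_j^2/n_j\to0$. By (\ref{eq:w}), $E\Gamma_t^2\le Cp/n^2+C(p/n)^2/(n+1-t)$, so $\sum_tE|\Gamma_t|\le C\sqrt p$. Split $\xi_t$ into a bounded centered function of $X_t$ and a remainder of $L^1$ norm at most $\varepsilon$. The first part gives a martingale whose variance tends to zero. The second contributes at most $C\varepsilon\sqrt p$ in $L^1$, since $X_t$ is independent of $\Gamma_t$. The lemma follows with $c_2=\mu/(\sqrt2\sigma^2V)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:front}]
The statistic is shift invariant, so we may take $EX=0$. By Lemma \ref{le:exp} it suffices to study $L_n$. Put $r=q/2\in[1,2)$.

(a) If $EX^4<\infty$, then $EL_n^2\to0$ by (\ref{eq:d}). Otherwise we may assume $2\nu\ne1+1/r$, by lowering $\nu$ slightly when $\lambda<\lambda^*$. Let $\theta=\min(2\nu,1+1/r)$. By (\ref{eq:w}), $\tau_t\le C(p/n)\min\{1,(p/t)^{2\nu-1}\}$, so $\|\tau\|_r\le Cn^{1/r}(p/n)^\theta$. Note that $\sum_jjw_j/n=\|\tau\|_1\le n^{1-1/r}\|\tau\|_r$. Splitting at $j=n/2$ then gives
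\[
\|\rho\|_r\le\sum_j\frac{jw_j}n\,n_j^{1/r-1}\le C\|\tau\|_r+Cn^{1/r}(p/n)^{2\nu}.
\]
Thus $\|d\|_r/\sqrt p\le Cn^{1/r-\theta(1-\lambda)-\lambda/2}$. The exponent is nonpositive exactly when $\lambda\le\lambda^*(q,\nu)$.

Split $X_t^2-\sigma^2$ into a bounded centered part and a centered remainder with $r$th absolute moment at most $\varepsilon$. The first part contributes $o_P(1)$ to $L_n$ by (\ref{eq:d}). For independent centered variables, $E|\sum Y_t|^r\le2\sum E|Y_t|^r$ \citep{vbe}. So the contribution of the remainder has $r$th absolute moment at most $C\varepsilon$. Hence $L_n\to0$ in probability.

(b) We use the Kolmogorov--Rogozin inequality \citep{rogozin}: if the $Y_t$ are independent and $Y_t$ gives mass at most $1-\varepsilon_t$ to every interval of length $x$, then $\sum Y_t$ gives mass at most $C(\sum\varepsilon_t)^{-1/2}$ to every such interval. For large $y$, the variable $X^2$ gives mass at most $1-P(X^2>2y)$ to any interval of length $y$. Since $\max|d_t|=o(\sqrt p)$, it suffices to show that
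\begin{equation}\label{eq:div}
\sum_tP(|d_t|X^2>x\sqrt p)\longrightarrow\infty\qquad\text{for every }x>0 .
\end{equation}

Choose $\delta>0$ with $w_j\ge1/2$ for $j\le2\delta p$. For $t\le\delta p$ we have $\tau_t\ge cp/n$ and $\rho_t\le Cp^2/n^2$. So the sum in (\ref{eq:div}) is at least $cp(\sqrt p/n)^r/\log^2n$. This diverges when $\lambda>2r/(r+2)=2q/(q+4)$.

It remains to treat $k(z)=(1+|z|)^{-\nu}$ with $\lambda^*<2q/(q+4)$. Then $2\nu<1+1/r\le2$. For $t\le\delta n$ with $\delta\le1/2$, we have $\tau_t\ge c(p/n)^{2\nu}$ and $\rho_t\le C\delta^{2-2\nu}(p/n)^{2\nu}$, with $c,C$ independent of $\delta$. Fix $\delta$ small, so that $|d_t|\ge c(p/n)^{2\nu}$. The sum in (\ref{eq:div}) is then at least $cn\{(p/n)^{2\nu}/\sqrt p\}^r/\log^2n$. This diverges when $\lambda>\lambda^*$.

(c) Consider nonnegative weights $\omega_t\le C/N$ that sum to one, with at most $CN$ of them nonzero. Truncate the $X_t^2$ at $y=N/\log N$. The probability that this alters a term with nonzero weight is $O(1/\log N)$. The truncated weighted sum has mean $\sigma^2-e/\log y$ and variance $O(y/(N\log^2y))=O(\log^{-3}N)$. Therefore
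\[
\sum_t\omega_tX_t^2=\sigma^2-\frac{e+o_P(1)}{\log N}.
\]
For a compactly supported kernel, $\Theta:=\sum_t\tau_t=\sum_t\rho_t\asymp p^2/n$. The display applies to $\tau/\Theta$ with $N=p$, and to $\rho/\Theta$ with $N=n$. Hence
\[
L_n=\frac{\Theta}{\sqrt{W_2}\,\log n}\Big\{e\Big(\frac1\lambda-1\Big)+o_P(1)\Big\}.
\]
The first factor has order $n^{3\lambda/2-1}/\log n$, which diverges for $\lambda>2/3$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:power}]
All bounds below hold almost surely. Put $x_t=X_t-\bar X$, $\psi_t=e^{ivX_t}-n^{-1}\sum_se^{ivX_s}$ and $y_t=|X_t|+n^{-1}\sum_s|X_s|$. Let $\widehat K_{ts}=\langle\psi_t,\psi_s\rangle_{\mathcal H}$ for all $t,s$, including $t=s$. Then $|x_t|\le y_t$ and $|\widehat K_{ts}|\le C\min(y_t,y_s)$. By the ergodic theorem, $\|y\|_1=O(n)$ and $\|y\|_2\le\|y\|_q=O(n^{1/q})$.

The arrays $(x_tx_s)$ and $\widehat K$ have zero row sums when their diagonals are included. So (\ref{eq:U}) gives $a_{ts}=x_tx_s-g_t-g_s$ and $b_{ts}=\widehat K_{ts}-g'_t-g'_s$, with $\|g\|_1\le C\|y\|_2^2/n$ and $|g'_t|\le Cy_t/n$. Every row of $b$ has $\ell^1$ norm $O(n)$. Removing first $g$ and then $g'$ changes $S(a,b)$ by at most
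\[
CW_1\big(n\|g\|_1+\|y\|_1\|y\|_2\|g'\|_2\big)=O(pn^{2/q}).
\]
Restoring the terms with $|t-s|\in\{0,j\}$ changes it by at most
\[
C\sum_jw_j\sum_t\big(y_t^2y_{t-j}+y_ty_{t-j}y_{t-2j}\big)\le C\sqrt{W_2}\,\|y\|_2^3=O(\sqrt p\,n^{3/q}).
\]
Here we used $2y_ty_{t-j}\le y_t^2+y_{t-j}^2$ and the Cauchy--Schwarz inequality in $j$. Both errors are $o(n^2)$, because $p=o(n^{4-6/q})$ and $q\le2$. Thus
\[
S(a,b)=\sum_jw_j\Big\|\sum_{t>j}x_t\psi_{t-j}\Big\|_{\mathcal H}^2+o(n^2).
\]

Let (\ref{eq:null}) fail at lag $j$. The continuous function $\sigma_j(v)=E\{(X_t-EX_t)e^{ivX_{t-j}}\}$ is then not identically zero \citep{bierens}. By the ergodic theorem and Fubini's theorem, $n^{-1}\sum_{t>j}x_t\psi_{t-j}(v)\to\sigma_j(v)$ for almost every $v$. Fatou's lemma and $w_j\to1$ give $\liminf S(a,b)/n^2>0$. Finally, $\|a\|\le\|y\|_2^2=O(n^{2/q})$ and $\|b\|\le\sum_t\widehat K_{tt}=O(n)$. So $Z_n\ge cn^{2-2/q}/\sqrt p$ for large $n$, and this bound diverges.
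\end{proof}

\end{document}
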